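# Worst-Case Padé Optimality of Structure-Preserving Projection for Passive Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving projection reduces an $m$-port Hermitian higher-order system with semidefinite coefficients, depending on $k$ variables (frequency and parameters), to a model of dimension at most $n_j=m\binom{j+k-1}{k}$ that matches $2j$ moments. A count of degrees of freedom suggests that much smaller models should do as well. We show that this fails for models with semidefinite coefficients. For every order and every $k$, $m$, $j$, there is a nonempty open set of systems for which no smaller such model matches $2j$ moments, and no such model of the same size matches $2j+1$. We then admit passive first-order models with no symmetry and no prescribed form of parameter dependence. Under uniform bounds on their data and its derivatives, projection is still worst-case optimal for RCL systems, up to a factor that tends to one as $j\to\infty$. Finally, let norms and Lipschitz constants be bounded by a sufficiently large $\Lambda$. Then the worst-case order needed for a small error $e^{-L}$ on a fixed disc in the right half-plane is $mL(1+L/\log\Lambda)^{k-1}$, up to factors that depend only on $k$.

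## 1 Introduction

A reduced-order model of a circuit should be small and accurate, and it should be a system of the same physical kind as the original. Projection onto Krylov subspaces is the usual way to reconcile these demands. PRIMA [13] preserves passivity. Freund [8], extending a result of Su and Craig [18], showed that suitable projections also preserve Hermitian second-order and higher-order form, and that they then match twice as many moments.

Freund also observed that these models have more degrees of freedom than matched moments, and he posed structure-preserving true Padé reduction as an open problem. Spare degrees of freedom can indeed be used for additional interpolation conditions if definiteness is not required [16]. For circuits, however, the semidefiniteness of the coefficient matrices is the part of the structure that guarantees passivity.

The question gains weight when the system also depends on design parameters [5, 19]. With $k\ge2$ variables, the dimension of the projected model grows like $j^k$, whereas the count of degrees of freedom asks only for $j^{k/2}$. There are now methods that optimize the reduced matrices directly [12, 17], and one might hope that they can close this gap. Kolmogorov widths [1] do not decide the matter, because they concern approximation from subspaces. Bounds on the number of stored coefficients, such as those in [14], do not decide it either, because a model of dimension $n$ stores about $n^2$ numbers.

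In this paper, we solve the worst-case Padé problem for models with semidefinite coefficients at a positive real expansion point. The solution covers systems of any order, with any number of ports and parameters. On a nonempty open set of systems, the projected model is a true Padé model within this class: not one state can be saved, and not one moment can be gained (Theorem 1).

We also show that, for RCL systems, the obstruction comes from passivity, and not from symmetry or from the form of the parameter dependence. Among passive first-order models with uniformly bounded data and derivatives, the order of the projected model is asymptotically the least possible in the worst case (Theorem 2). Substantially smaller passive models must have large norms or be very sensitive to the parameters. For approximation on a fixed disc in the right half-plane, we determine this trade-off up to constant factors (Theorem 3).

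The proofs start from a classical fact: a positive measure with few atoms is determined by few moments [10]. For $k=1$, little more is needed. For $k\geq 2$, we construct circuits in which each monomial in the parameters reveals a different small set of poles. Every admissible model must contain all of these poles at once.

The paper proceeds as follows. Section 2 introduces the systems. Section 3 reviews projection and shows that the count of degrees of freedom predicts an attainable size if definiteness is dropped. Section 4 explains how moments force eigenvalues, and Section 5 proves Padé optimality. Section 6 treats passive models without symmetry. Section 7 relates accuracy, order, and sensitivity. Section 8 lists some open problems.

We use the following notation. Matrices may be complex, $M^H$ is the conjugate transpose, and $\operatorname{Re}M:=(M+M^H)/2$. We write $M\succeq0$ if $M$ is Hermitian and positive semidefinite. The spectral norm is $\|\cdot\|$, and parameter vectors are measured in the maximum norm. The unit vectors are $e_\nu$, and $\mathbf 1$ is the vector of ones. For a multi-index $a$, we set $y^a:=\prod y_\nu^{a_\nu}$ and $|a|:=\sum a_\nu$.

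## 2 Parameterized higher-order systems

In this section, we define the systems and bring their exponents into a convenient form.

### 2.1 Hermitian and semidefinite systems

Let $\theta=(\mu_1,\dots,\mu_p,s)$ collect $p\ge0$ positive parameters and the Laplace variable, and put $k:=p+1$. Fix a finite set $\mathcal I\subset\mathbb R^k$ of exponents whose affine hull is $\mathbb R^k$. (Otherwise, a variable can be eliminated.) A *Hermitian system* of dimension $N$ with $m$ ports is given by

$$
P(\theta)=\sum_{\alpha\in\mathcal I}\theta^\alpha P_\alpha,\qquad H(\theta)=B^HP(\theta)^{-1}B. \tag{1}
$$

Here $P_\alpha=P_\alpha^H\in\mathbb C^{N\times N}$, $B\in\mathbb C^{N\times m}$, and $P(\mathbf 1)$ is nonsingular. The system is *semidefinite* if $P_\alpha\succeq0$ for all $\alpha$.

For $k=1$ and $\mathcal I=\{0,\dots,l\}$, the systems (1) are the Hermitian systems of order $l$ in [8]. Another example is an *RCL system with $p$ parameters*,

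$$
P=sM_1(\mu)+M_0(\mu)+\frac1sM_{-1}(\mu),\qquad M_i(\mu)=M_{i0}+\sum_{\nu=1}^p\mu_\nu M_{i\nu},\quad M_{i\nu}\succeq0. \tag{2}
$$

Each parameter in (2) scales a group of circuit elements.

Any expansion point with positive entries can be moved to $\mathbf 1$ by scaling. The *moments* are the Taylor coefficients of $H$ at $\mathbf 1$. A Hermitian or semidefinite *model* is another such system with the same $\mathcal I$ and $m$. It *matches $q$ moments* if the moments of total order less than $q$ agree. A model need not be obtained by projection.

### 2.2 A normal form

**Lemma 1.** *After an invertible affine change of the exponents, $\mathcal I$ contains $0,e_1,\dots,e_k$, and for each $\nu$,*

$$
0\le\alpha_\nu\le1\quad\text{for all }\alpha\in\mathcal I\text{ with }\alpha_{\nu+1}=\dots=\alpha_k=0. \tag{3}
$$

*Proof.* Choose faces $F_0\subset F_1\subset\dots\subset F_k$ of the convex hull of $\mathcal I$ with $\dim F_\nu=\nu$. Map $F_0$ to $0$. Map a vertex of $F_\nu$ that is farthest from the affine hull of $F_{\nu-1}$ to $e_\nu$. The exponents in (3) are then those in $F_\nu$, and $\alpha_\nu$ is their normalized distance from that hull. ∎

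This change amounts to a linear substitution in $\log\theta$ and a multiplication of $H$ by a monomial. It affects neither dimensions nor the number of matched moments. Through Section 5, we assume that it has been made.

We call (1) a *circuit system* if it is real and has the following properties:

- $P_0$ is strictly diagonally dominant with positive diagonal;
- $P_{e_1},\dots,P_{e_k}$ are diagonal and nonnegative, and all other coefficients vanish;
- the columns of $B$ are distinct unit vectors, and $\|H(\mathbf 1)\|<2$.

Such a system is semidefinite. It can even be built from positive elements without transformers, by replacing each unknown $x_i$ with two nodes at potentials $\pm x_i$, as in Gremban's construction [9].

## 3 Projection and degrees of freedom

In this section, we compare the size of projected models with the size that is possible without definiteness.

### 3.1 Projected models

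Set

$$
n_j:=m\binom{j+k-1}{k}. \tag{4}
$$

The following well-known statement is the multivariate form of the doubling theorem in [8].

**Proposition 1.** *Let (1) be semidefinite. Let $V$ be a basis matrix for the span of the columns of the Taylor coefficients of $X:=P^{-1}B$ of order less than $j$. Then the matrices $V^HP_\alpha V$ and $V^HB$ define a semidefinite model of dimension at most $n_j$ that matches $2j$ moments.*

*Proof.* For positive $\theta$, the reduced solution $X_V:=V(V^HPV)^{-1}V^HB$ is the $P$-orthogonal projection of $X$ onto the range of $V$. Let $Y$ be the Taylor polynomial of $X$ of degree $j-1$. The reduced transfer function $H_V$ then satisfies

$$
0\preceq H-H_V=(X-X_V)^HP(X-X_V)\preceq(X-Y)^HP(X-Y)=\mathcal O(\|\theta-\mathbf 1\|^{2j}).\qquad∎
$$

### 3.2 Smaller Hermitian models

Consider, for example, $m=1$, $k=4$, $j=10$, and five coefficient matrices. There are $8855$ moments to match. Up to congruence, a model of dimension $n$ has about $3n^2+2n$ real degrees of freedom. The count therefore suggests $n\approx54$, while $n_j=715$.

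For indefinite models, the growth rate suggested by the count can be attained. The construction is a Hermitian version of the determinantal representations of Boralevi et al. [3].

**Proposition 2.** *Let $k\ge2$. Every Hermitian system has a Hermitian model of dimension at most $C_k\,m\,q^{k/2}$ that matches $q$ moments.*

*Proof.* Put $y:=\theta-\mathbf 1$. We need a set $\mathcal W\ni1$ of $\mathcal O(q^{k/2})$ monomials with two properties. Each nonconstant member is a variable times another member, and each monomial of degree less than $q$ is a product of two members.

Let $\kappa:=\lfloor k/2\rfloor$. Let $\mathcal W_1$ and $\mathcal W_2$ consist of the monomials with all exponents less than $q$ in $y_1,\dots,y_\kappa$ and in $y_{\kappa+1},\dots,y_{2\kappa}$, respectively. For even $k$, take $\mathcal W=\mathcal W_1\cup\mathcal W_2$. For odd $k$, put $g:=\lceil\sqrt q\,\rceil$. Take the sets $y_k^i\mathcal W_1$ and $y_k^{gi}\mathcal W_2$ for $0\le i<g$, together with the powers $y_k^i$ for $i<g^2$.

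The vector $w(y)$ of these monomials, ordered by degree, solves $R(y)w=e_1$ with $R$ affine and unit lower triangular. The Taylor polynomial of $H$ of degree $q-1$ equals $(w\otimes I_m)^T\Gamma(w\otimes I_m)$ for a constant Hermitian matrix $\Gamma$. This is the transfer function of

$$
\tilde P=\begin{bmatrix}-\Gamma&R^T\otimes I_m\\ R\otimes I_m&0\end{bmatrix},\qquad \tilde B=\begin{bmatrix}0\\ e_1\otimes I_m\end{bmatrix}.\qquad∎
$$

## 4 Eigenvalues that are forced by moments

In this section, we write $\theta=(\mathbf 1+y,1+t)$ with $y\in\mathbb R^{k-1}$, and we regard $P$ and $H$ as functions of $(y,t)$. For a semidefinite system, set

$$
T:=\partial_tP(0,0)=\sum_\alpha\alpha_kP_\alpha .
$$

We call the eigenvalues of $P(0,0)^{-1}T$ the *nominal eigenvalues*. By (3), they lie in $[0,1]$. Our lower bounds are obtained by counting them.

### 4.1 One variable

**Lemma 2.** *For a semidefinite system and a vector $f$, let $g(t):=f^HP(0,t)^{-1}f$. Suppose that*

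$$
g(t)=\mathrm{const}+\sum_{\rho=1}^r\frac{\sigma_\rho}{1+\lambda_\rho t}+\mathcal O(t^{2r+2}) \tag{5}
$$

*with $\sigma_\rho>0$ and distinct $\lambda_\rho\in(0,1]$. Then every $\lambda_\rho$ is a nominal eigenvalue. If $\lambda_r=1$, a remainder $\mathcal O(t^{2r+1})$ suffices.*

*Proof.* By a congruence, assume $P(0,0)=I$. With $\tau:=1+t$, we have $P(0,t)=Q(\tau):=\sum_h\tau^hQ_h$, where $0\le h\le1$, $Q_h\succeq0$, and $\sum_hQ_h=I$.

For $|\arg\tau|<\pi$, the matrix $\operatorname{Re}(\tau^{-1/2}Q)$ is positive definite, and so $g$ is analytic there. Moreover, $g\ge0$ for $\tau>0$, and $\operatorname{Im}g\le0$ for $\operatorname{Im}\tau>0$. These properties characterize Stieltjes functions of $\tau$ [15, Chapter 7]. In the variable $t$, this means that

$$
g(t)=\int_{[0,1]}\frac{d\sigma(\lambda)}{1+\lambda t}
$$

for a finite positive measure $\sigma$.

By (5), the integral of $\lambda\prod_\rho(\lambda-\lambda_\rho)^2$ vanishes. If $\lambda_r=1$, we use $\lambda(1-\lambda)\prod_{\rho<r}(\lambda-\lambda_\rho)^2$ instead. Hence $\sigma$ is supported on $\{0,\lambda_1,\dots,\lambda_r\}$. The moments of orders $1,\dots,r$ then give $\sigma(\{\lambda_\rho\})=\sigma_\rho$.

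Now put $\tau_0:=1-1/\lambda_\rho\le0$ and $\tau:=\tau_0+\mathrm i\eta$, and let $\eta\downarrow0$. Then $|g|\ge\sigma_\rho/\eta$. Consequently, the unit vector $\xi$ in the direction of $Q(\tau)^{-1}f$ satisfies $Q(\tau)\xi=\mathcal O(\eta)$. Taking imaginary parts yields

$$
\sum_h\operatorname{Im}(\tau^h)\,\xi^HQ_h\xi=\mathcal O(\eta).
$$

All terms are nonnegative, and $\operatorname{Im}(\tau^h)/\eta\to\infty$ for $0<h<1$. Thus a limit point $\xi_0$ of the vectors $\xi$ satisfies $Q_h\xi_0=0$ for $0<h<1$, and $(Q_0+\tau_0Q_1)\xi_0=0$. Since $Q_1\xi_0=T\xi_0$ and $Q_0\xi_0=\xi_0-T\xi_0$, we obtain $T\xi_0=\lambda_\rho\xi_0$. ∎

### 4.2 Leading coefficients

For multi-indices in $y$, write $a\prec b$ if $|a|<|b|$, or if $|a|=|b|$ and $a$ is lexicographically smaller than $b$. This order is compatible with addition. Fix a port $i$, and expand

$$
x(y):=P(y,0)^{-1}Be_i=\sum_ax_ay^a,\qquad H_{ii}(y,t)-H_{ii}(y,0)=\sum_ad_a(t)\,y^a. \tag{6}
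$$

**Lemma 3.** *For a semidefinite system and a multi-index $a$, the following are equivalent:*

1. *$Tx_b=0$ for all $b\prec a$;*
2. *$d_{2b}'(0)=0$ for all $b\prec a$.*

*If they hold, then $d_b=0$ for all $b\prec2a$, and*

$$
d_{2a}(t)=f^H\bigl(P(0,t)^{-1}-P(0,0)^{-1}\bigr)f,\qquad f:=P(0,0)x_a. \tag{7}
$$

*Proof.* With $\Delta:=P(y,t)-P(y,0)$, the resolvent identity gives

$$
H_{ii}(y,t)-H_{ii}(y,0)=-x(y)^H\bigl(\Delta-\Delta P(y,t)^{-1}\Delta\bigr)x(y).
$$

If $Tx_b=0$, then semidefiniteness implies $P_\alpha x_b=0$ whenever $\alpha_k>0$. Thus $\Delta x_b=0$ for all $y$ and $t$.

Under the first condition, we may therefore delete all terms with $b\prec a$ from both copies of $x(y)$. No monomial before $y^{2a}$ remains, and $y^{2a}$ arises only from $x_a$, $x_a$, and the middle factor at $y=0$. This proves the last two assertions.

In particular, the first condition implies $d_{2a}'(0)=-x_a^HTx_a$. Since $T\succeq0$, the equivalence follows by induction along $\prec$. ∎

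### 4.3 Attaching weakly coupled states

Let $S'$ be a circuit system in the variables $y$, with matrix $P'(y)$ and dimension $n':=m\binom{j+k-2}{k-1}$. Its Taylor vectors from (6) are denoted by $x'_\gamma$, where $\gamma=(a,i)$, $|a|<j$, and $1\le i\le m$. Assume that these $n'$ vectors form a basis.

Order the pairs $\gamma$ first by $\prec$ and then by $i$. Let $u_\gamma$ be the result of Gram–Schmidt orthonormalization of the $x'_\gamma$ in the inner product defined by $P'(0)$. For each $\gamma=(a,i)$, put $r_\gamma:=j-1-|a|$, and choose numbers

$$
\lambda_{\gamma\rho}\in(1/4,3/4),\qquad 1\le\rho\le r_\gamma,
$$

all distinct. Counting the monomials $y^at^\rho$ shows that

$$
\sum_\gamma r_\gamma=n_j-n'=n_{j-1}. \tag{8}
$$

For real numbers $\delta=(\delta_\gamma)$, define the system $S(\delta)$ by

$$
P(y,t)=\begin{bmatrix}P'(y)&Z\\ Z^T&I+t\operatorname{diag}(\lambda_{\gamma\rho})\end{bmatrix},\qquad B=\begin{bmatrix}B'\\0\end{bmatrix}, \tag{9}
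$$

where column $(\gamma,\rho)$ of $Z$ is $\delta_\gamma P'(0)u_\gamma$. For small $\delta$, this is a circuit system of dimension $n_j$. For $\delta=0$, it has the transfer function of $S'$.

**Lemma 4.** *Let $\gamma=(a,i)$. Suppose that $\delta$ is small, that $\delta_\gamma\ne0$, and that $\delta_{\gamma'}=0$ for all $\gamma'$ before $\gamma$. Then port $i$ of $S(\delta)$ satisfies the conditions of Lemma 3, and*

$$
d_{2a}(t)=\mathrm{const}+\sum_{\rho=1}^{r_\gamma}\frac{\sigma_\rho}{1+\hat\lambda_\rho t}. \tag{10}
$$

*Here $\sigma_\rho>0$, and $\hat\lambda_\rho\to\lambda_{\gamma\rho}$ as $\delta_\gamma\to0$.*

*Proof.* For $b\prec a$, we have $Z^Tx'_{(b,i)}=0$. Only the upper left block of (9) depends on $y$. Comparing coefficients in $P(y,0)x(y)=Be_i$ therefore gives, by induction,

$$
x_b=\begin{bmatrix}x'_{(b,i)}\\0\end{bmatrix}\quad(b\prec a),\qquad P(0,0)x_a=\begin{bmatrix}P'(0)x'_\gamma\\0\end{bmatrix}.
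$$

In particular, $Tx_b=0$ for $b\prec a$.

In the basis $(u_{\gamma'})$, the form $P(0,t)$ splits into one block for each $\gamma'$. The vector $x'_\gamma$ has a component $\kappa\neq0$ along $u_\gamma$. Its other components lie along earlier vectors, which are uncoupled. Hence (7) gives

$$
d_{2a}(t)=\mathrm{const}+\kappa^2\Bigl(1-\delta_\gamma^2\sum_\rho\frac1{1+\lambda_{\gamma\rho}t}\Bigr)^{-1}.
$$

This function has exactly $r_\gamma$ poles. They are simple and tend to the points $-1/\lambda_{\gamma\rho}$. The weights are positive by the integral representation in the proof of Lemma 2. ∎

### 4.4 Persistence

The next observation allows us to switch on the couplings one after another.

**Lemma 5.** *Let $\mathcal C$ be a compact set of models on which the moments of order less than $q$ depend continuously, and let $\mathcal U$ be open in $\mathcal C$. Suppose that every model in $\mathcal C$ that matches $q$ moments of a system $S$ belongs to $\mathcal U$. Then the same holds for every system whose moments of order less than $q$ are sufficiently close to those of $S$.*

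*Proof.* The moment data of the models in $\mathcal C\setminus\mathcal U$ form a compact set that does not contain the data of $S$. ∎

## 5 Padé optimality in the semidefinite case

We can now prove the main result.

**Theorem 1.** *Let $\mathcal I$ be as in Subsection 2.1, let $m,j\ge1$, and let $N>n_j$. There is a nonempty open set of semidefinite systems of dimension $N$, including real ones, for which the following hold.*

*(a) Every semidefinite model that matches $2j$ moments has dimension at least $n_j$.*

*(b) Every semidefinite model that matches $2j+1$ moments has dimension greater than $n_j$.*

*Proof.* We first show, by induction on $k$, that some circuit system of dimension $n_j$ has property (a). For $k=0$, take $P_0=B=I_m$. The transfer function has rank $m$, which proves the claim.

Let $k\ge1$. Let $S'$ be the system given by the induction hypothesis for the exponent set $\mathcal I':=\{\alpha\in\mathcal I:\alpha_k=0\}$. Its Taylor vectors $x'_\gamma$ form a basis, since otherwise Proposition 1 would produce a smaller model. Thus the systems $S(\delta)$ are defined.

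Let $\mathcal C$ be the compact set of semidefinite models with dimension at most $n_j$, $P(\mathbf 1)=I$, and $\|B\|\le2$. Up to congruence, it contains every semidefinite model of dimension at most $n_j$ with $\|H(\mathbf 1)\|<2$.

*Step 1: small eigenvalues.* Consider a semidefinite model that matches $2j$ moments of $S(0)$. The transfer function of $S(0)$ does not depend on $t$. So, at every port, the model satisfies $d_{2b}'(0)=0$ for $|b|<j$. By Lemma 3, all its Taylor vectors $x_b$ with $|b|<j$ lie in the kernel of its matrix $T$.

Project the model onto the span of these vectors. All coefficients with $\alpha_k>0$ disappear. By Proposition 1, applied at $t=0$, the result is a model with exponents in $\mathcal I'$ that matches $2j$ moments of $S'$. Its dimension is therefore at least $n'$. Hence the model we started with has at least $n'$ nominal eigenvalues below $1/4$.

*Step 2: the remaining eigenvalues.* Choose disjoint open intervals $J_{\gamma\rho}\subset(1/4,3/4)$ around the numbers $\lambda_{\gamma\rho}$. Starting from $\delta=0$, we fix the numbers $\delta_\gamma\ne0$ from the last pair $\gamma$ to the first. We maintain the following property:

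> Every model in $\mathcal C$ that matches $2j$ moments of $S(\delta)$ has at least $n'$ nominal eigenvalues below $1/4$, and one in each $J_{\gamma\rho}$ for which $\delta_\gamma$ has been fixed.

By Step 1, this holds at the start. Let $\gamma=(a,i)$ be the next pair. The conditions established so far are open. By Lemma 5, they persist if $\delta_\gamma$ is small enough. We also take $\delta_\gamma$ so small that $\hat\lambda_\rho\in J_{\gamma\rho}$ in (10).

Consider a model that matches $2j$ moments of the new system. The second condition of Lemma 3 involves only moments of order at most $2j-1$. By Lemma 4, it holds for the system at port $i$, and hence for the model. Thus the function $d_{2a}$ of the model has the form (7). It agrees with (10) through order

$$
2j-1-2|a|=2r_\gamma+1.
$$

By Lemma 2, all the $\hat\lambda_\rho$ are nominal eigenvalues of the model. The property is maintained.

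At the end, by (8), every matching model in $\mathcal C$ has $n_j$ nominal eigenvalues, all of them below $3/4$. This completes the induction.

*Step 3: one more moment.* The last pair treated was $\gamma=(0,1)$. Hence $H_{11}(0,t)$ has the form (10), with $j-1$ terms. Append an uncoupled state with matrix $1+t$ and with a small entry $\delta_*\ne0$ in the first column of $B$. This adds $\delta_*^2/(1+t)$ to $H_{11}$.

By Lemma 5, every model in $\mathcal C$ that matches $2j$ moments still has dimension $n_j$, and its nominal eigenvalues are still below $3/4$. If it matched $2j+1$ moments, the last assertion of Lemma 2, with $r=j$, would give it the nominal eigenvalue $1$. This contradiction proves (b).

*Step 4: openness.* Append uncoupled states with zero input to reach dimension $N$, and add a small positive multiple of $I$ to every $P_\alpha$. By Lemma 5, properties (a) and (b) hold in a neighborhood of the resulting system. ∎

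For the systems of Theorem 1, the model of Proposition 1 is a true Padé model among semidefinite models. The same is true of any other semidefinite model with the same dimension and moment count. For $k=1$, this includes the SPRIM models of [8], and also its higher-order models when the coefficients are semidefinite.

## 6 Passive models without symmetry

In this section and the next, the original system is an RCL system (2), and the class of reduced models is much larger than before.

### 6.1 Passive first-order models

Let $\Omega:=[1/2,2]^p$. A *passive model of order $n$* is given by

$$
\tilde H(\mu,s)=B(\mu)^H\bigl(sE(\mu)-A(\mu)\bigr)^{-1}B(\mu),\qquad E\succeq0,\quad \operatorname{Re}A\preceq0, \tag{11}
$$

with $n\times n$ matrices $E$ and $A$ defined for $\mu\in\Omega$. This is the form that guarantees passivity in PRIMA. We require neither reciprocity nor second-order structure, and the dependence on $\mu$ has no prescribed form.

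We call the model *$(\Lambda,q)$-regular* if two conditions hold on $\Omega$:

- $\|(E-A)^{-1}\|\le\Lambda$;
- $E$, $A$, $B$, and their partial derivatives of order less than $q$ have norms and Lipschitz constants at most $\Lambda$.

Some condition of this kind is needed. Without it, one could reduce the system separately for each $\mu$.

Every RCL system of dimension $n$ with $\|H(\mathbf 1)\|\le2$ is a $(\Lambda,q)$-regular passive model of order $2n$, where $\Lambda$ depends only on $p$ and $q$. To see this, normalize $P(\mathbf 1)=I$ and put $F:=M_{-1}(\mathbf 1)^{1/2}$. Write $M_{-1}(\mu)=F\Gamma(\mu)F$, where $\Gamma$ is affine with semidefinite coefficients and $\Gamma(\mathbf 1)=I$. As in [8], take

$$
E=\begin{bmatrix}M_1&0\\0&\Gamma^{-1}\end{bmatrix},\qquad A=\begin{bmatrix}-M_0&-F\\F&0\end{bmatrix}, \tag{12}
$$

and append a zero block to $B$. On $\Omega$, both $\Gamma$ and the Schur complement $P(\mu,1)$ of $E-A$ lie between $I/2$ and $2I$. This gives the required bounds.

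Our examples will be lossless. From a circuit system, we obtain the RCL system with matrix $s^{-1}P(\mu,s^2)$ and transfer function $sH(\mu,s^2)$. We call it the *associated LC system*. Put

$$
t=s^2-1,\qquad z=\frac{s-1}{s+1}.
$$

Then

$$
s=\frac{1+z}{1-z},\qquad \frac{s}{1+\lambda t}=\frac12\Bigl(\frac{\zeta+z}{\zeta-z}+\frac{\bar\zeta+z}{\bar\zeta-z}\Bigr),\quad\text{where }|\zeta|=1,\ \operatorname{Re}\zeta=1-2\lambda. \tag{13}
$$

### 6.2 Key relations

Fix $\mu$. For a model (11) with $E-A$ nonsingular, define

$$
G:=(E-A)^{-1},\quad U:=I-2E^{1/2}GE^{1/2},\quad B_1:=E^{1/2}GB,\quad C_1:=B^HGE^{1/2}.
$$

The Woodbury formula gives $\tilde H=\sum_{c\ge0}h_cz^c$, where

$$
h_0=B^HGB,\qquad h_c=-2C_1U^{c-1}B_1\quad(c\ge1). \tag{14}
$$

With any such series we associate the linear map $\mathcal L$ on Laurent polynomials in $w$ given by

$$
\mathcal L(1)=h_0+h_0^H,\qquad\mathcal L(w^c)=h_c,\qquad\mathcal L(w^{-c})=h_c^H\quad(c\ge1).
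$$

For the two functions in (13), $\mathcal L(\psi)$ equals $2\psi(1)$ and $\psi(\zeta)+\psi(\bar\zeta)$, respectively. For a polynomial $\varphi$, we write $|\varphi|^2$ for the Laurent polynomial with these values on the unit circle.

**Lemma 6.** *The matrix $U$ is a contraction. For every polynomial $\varphi$ and every $u\in\mathbb C^m$,*

$$
\|\varphi(U)B_1u\|^2\le\tfrac12u^H\mathcal L(|\varphi|^2)u,\qquad \|u^HC_1\varphi(U)\|^2\le\tfrac12u^H\mathcal L(|\varphi|^2)u. \tag{15}
$$

*Proof.* This is the usual energy balance. For a state $v$ and an input $u$, put $x:=G(Bu-2E^{1/2}v)$. The discrete-time system with impulse response (14) has output $B^Hx$ and next state $v_+=Uv+B_1u=v+E^{1/2}x$. Hence

$$
\|v_+\|^2-\|v\|^2=\operatorname{Re}(x^HBu)+\operatorname{Re}(x^HAx)\le\operatorname{Re}(u^HB^Hx).
$$

With $u=0$, we get $\|U\|\le1$.

Now let $\varphi=\sum_{c\le D}\varphi_cw^c$. Start at $v=0$, and apply the inputs $\varphi_Du,\dots,\varphi_0u$. The final state is $\varphi(U)B_1u$, and the right-hand sides add up to $\frac12u^H\mathcal L(|\varphi|^2)u$. This is the first inequality. The second is the first one for the model with $A^H$ in place of $A$ and the polynomial with conjugated coefficients. ∎

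The next lemma takes over the role of Lemma 2. Its conclusion does not depend on the strength $\sigma$ of the resonance.

**Lemma 7.** *Let $|\zeta|=1$. Let $\ell$ be a polynomial of degree $D-1$ with $\ell(\zeta)=1$ and with all zeros on the unit circle, and put $\pi:=(w-\zeta)\ell$. Suppose that*

$$
\sigma I\preceq\mathcal L(|\ell|^2)\preceq2\sigma I,\qquad \mathcal L(|\pi|^2)\preceq\kappa^2\sigma I,
$$

*where $\sigma>0$ and $0\le\kappa\le1/(2D)$. Then $\|(U-\zeta I)\xi\|\le3\kappa\|\xi\|$ for all $\xi$ in a subspace of dimension $m$.*

*Proof.* Let $\|u\|=1$ and $\xi:=\ell(U)B_1u$. By (15) and Herglotz's theorem, $u^H\mathcal L(\cdot)u$ is integration against a positive measure on the unit circle. On that circle, $w\ell^2=\zeta(w/\zeta)^D|\ell|^2$, and therefore

$$
\bigl|w\ell^2-\zeta|\ell|^2\bigr|\le D\,|\pi|\,|\ell|.
$$

The Cauchy–Schwarz inequality now gives $|u^H\mathcal L(w\ell^2)u|\ge\sigma/2$. On the other hand, (14) and (15) give

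$$
|u^H\mathcal L(w\ell^2)u|=2|u^HC_1\ell(U)\xi|\le2\sqrt\sigma\,\|\xi\|.
$$

Thus $\|\xi\|\ge\sqrt\sigma/4$, and so $\ell(U)B_1$ has rank $m$. Finally, by (15),

$$
\|(U-\zeta I)\xi\|=\|\pi(U)B_1u\|\le\kappa\sqrt{\sigma/2}\le3\kappa\|\xi\|.\qquad∎
$$

### 6.3 Moment matching

By Proposition 1 and (12), projection matches $2j$ moments with a passive model of order at most $2n_j$. If $\|H(\mathbf 1)\|\le2$, this model is $(\Lambda,2j)$-regular for a $\Lambda$ that depends only on $p$ and $j$. Since $n_{j-1}/n_j=(j-1)/(j+k-1)$, the following theorem shows that its order is asymptotically optimal.

**Theorem 2.** *For all $p\ge0$, $m,j\ge1$, and $\Lambda>0$, there is an LC system with $\|H(\mathbf 1)\|<2$ for which every $(\Lambda,2j)$-regular passive model that matches $2j$ moments has order at least $2n_{j-1}$. The same holds for all sufficiently close RCL systems.*

*Proof.* Let $\mathcal C$ be the set of $(\Lambda,2j)$-regular passive models of order at most $2n_{j-1}$. By the Arzelà–Ascoli theorem, it is compact in $C^{2j-1}(\Omega)$. The moments of order less than $2j$ and the matrix $U(\mathbf 1)$ are continuous on $\mathcal C$.

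We use the LC systems associated with the systems $S(\delta)$ of Section 5, for $\mathcal I=\{0,e_1,\dots,e_k\}$. Through (13), the numbers $\lambda_{\gamma\rho}$ determine $2n_{j-1}$ distinct points on the unit circle. Surround them by disjoint open discs.

We again fix the $\delta_\gamma$ from last to first. This time, we maintain that every matching model in $\mathcal C$ has an eigenvalue of $U(\mathbf 1)$ in each disc treated so far. By Lemma 5, it suffices to produce the new eigenvalues at each step.

Let $\gamma=(a,i)$ be the current pair, with $r:=r_\gamma\ge1$. Let $\mathcal Z$ consist of $1$ and the $2r$ points determined by the numbers $\hat\lambda_\rho$ in (10). For small $\delta_\gamma$, these $2r$ points lie in their discs. Fix $\zeta\in\mathcal Z\setminus\{1\}$. Let $\ell$ be its Lagrange polynomial on $\mathcal Z$, and let $\pi:=(w-\zeta)\ell$.

Let $\mathcal L_y$ be the map associated with the $(i,i)$ entry of a matching model at $\mu=\mathbf 1+y$. The values $\mathcal L_y(|\ell|^2)$ and $\mathcal L_y(|\pi|^2)$ involve only $h_0,\dots,h_{2r+1}$. Since $2|a|+2r+1=2j-1$, they differ from the corresponding values for the system by $\mathcal O(\|y\|^{2|a|+1})$.

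For the system, the term $sH_{ii}(y,0)$ contributes nothing to these values, because $\ell(1)=0$. By Lemmas 3 and 4, the rest of its transfer function consists of $y^{2a}s\,d_{2a}(t)$ and later monomials in $y$.

Take $y_\nu=\tau^{1+(2j+1)^{-\nu}}$, and let $\tau\downarrow0$. Then the later monomials and the remainder are $o(y^{2a})$. By (10) and (13),

$$
\mathcal L_y(|\ell|^2)=\bigl(\sigma_\rho+o(1)\bigr)y^{2a},\qquad\mathcal L_y(|\pi|^2)=o(y^{2a}),
$$

where $\rho$ is the index belonging to $\zeta$. (For $p=0$, there are no error terms.) Lemma 7, applied to port $i$ alone, holds with $\kappa\to0$. Since $U$ is continuous in $\mu$, the point $\zeta$ is an eigenvalue of $U(\mathbf 1)$.

At the end, $U(\mathbf 1)$ has $2n_{j-1}$ distinct eigenvalues. The assertion about nearby systems follows from Lemma 5. ∎

## 7 Accuracy, order, and sensitivity

The previous lower bounds concern exact matching and rely on compactness. In this section, we allow an error, assume only Lipschitz continuity, and make the dependence on $\Lambda$ explicit.

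Let $\mathbb D$ be the disc in the $s$-plane with diameter $[1/2,2]$, that is, the set where $|z|\le1/3$. Let $n(\varepsilon,\Lambda)$ be the least $n$ with the following property: every RCL system with $m$ ports, $p$ parameters, and $\|H(\mathbf 1)\|\le2$ has a $(\Lambda,1)$-regular passive model of order at most $n$ such that

$$
\|H(\mu,s)-\tilde H(\mu,s)\|\le\varepsilon\quad\text{on }\Omega\times\mathbb D.
$$

**Theorem 3.** *There are positive constants $c_0$, $C_0$, $\varepsilon_0$, $\Lambda_0$, depending only on $p$, such that for $\varepsilon\le\varepsilon_0$, $\Lambda\ge\Lambda_0$, and $L:=\log(1/\varepsilon)$,*

$$
c_0\,mL\Bigl(1+\frac L{\log\Lambda}\Bigr)^p\le n(\varepsilon,\Lambda)\le C_0\,mL\Bigl(1+\frac L{\log\Lambda}\Bigr)^p. \tag{16}
$$

For $p\geq1$, this has two notable consequences. A bound $\Lambda$ that is polynomial in $L$ saves only a power of $\log L$ compared with a fixed $\Lambda$. To reach the order $\mathcal O(mL)$ of the parameter-free problem, $\Lambda$ must grow like a positive power of $1/\varepsilon$.

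In the two parts of the proof, $C$ denotes constants that depend only on $p$.

### 7.1 The upper bound

We combine local reduced bases, as in [6], with a positive combination of passive models, as in [7].

Normalize $P(\mathbf 1)=I$. Take a uniform grid on $\Omega$ that includes the corners and has mesh width $h\le1/8$. Let $\mu^g$ be a grid point. For $|z|\le1/2$ and complex $\mu$ with $\|\mu-\mu^g\|\le1/4$, we have $|\arg s|<54^\circ$ and $|\arg\mu_\nu|\le30^\circ$. Hence

$$
\operatorname{Re}P\succeq C^{-1}I,\qquad\|P\|\le C. \tag{17}
$$

So $P^{-1}B$ is analytic and bounded on this set.

Truncate its Taylor series at $z=0$, $\mu=\mu^g$ to degree less than $r$ in $z$ and less than $d$ in each parameter. Project the system onto the span of the retained coefficients. By (17), Céa's lemma, and Cauchy's estimates, the resulting transfer function $H_g$ satisfies

$$
\|H-H_g\|\le C\bigl((2/3)^r+(4h)^d\bigr)\quad\text{for }s\in\mathbb D,\ \|\mu-\mu^g\|\le h. \tag{18}
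$$

By (12), after padding with uncoupled states, $H_g$ has a $(C,1)$-regular realization $(E_g,A_g,B_g)$ of order $2mrd^p$.

To join these models, put

$$
\phi_g(\mu):=\prod_\nu\cos\frac{\pi(\mu_\nu-\mu_\nu^g)}{2h}\quad\text{for }\|\mu-\mu^g\|\le h,
$$

and $\phi_g:=0$ elsewhere. Then $\sum_g\phi_g^2=1$ on $\Omega$. Let $\chi_g$ be a cutoff with values in $[0,1]$ and Lipschitz constant $2/h$ that equals $1$ within distance $h$ of $\mu^g$ and vanishes from distance $3h/2$ on.

Divide the grid points into $3^p$ classes according to their indices modulo $3$. Within one class, at most one $\chi_g$ is nonzero at any point. For each class, define

$$
E:=I+\sum_g\chi_g(E_g-I),\qquad A:=\sum_g\chi_gA_g,\qquad B:=\sum_g\phi_gB_g.
$$

This is a passive model. Its matrix $E-A$ has a bounded inverse, because $\operatorname{Re}M\succeq0$ implies

$$
\|(\chi M+(1-\chi)I)x\|^2\ge\chi^2\|Mx\|^2+(1-\chi)^2\|x\|^2.
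$$

The direct sum over all classes is $(C/h,1)$-regular. It has order $2\cdot3^pmrd^p$ and transfer function $\sum_g\phi_g^2H_g$. Choose $h$ of the order $1/\Lambda$ with $C/h\le\Lambda$. For large $\Lambda_0$, we then have $4h\le\Lambda^{-1/2}$. By (18), the choices $r=\mathcal O(L)$ and $d=\mathcal O(1+L/\log\Lambda)$ give error at most $\varepsilon$. ∎

### 7.2 The lower bound

Let $d\le r$ be powers of two, let $\Lambda\ge48$, and put $K:=2^r\Lambda^{d-1}$. We construct an LC system for which every $(\Lambda,1)$-regular passive model with error at most $K^{-C}$ has order at least $mrd^p$.

This proves the lower bound in (16). Indeed, for a small constant $c>0$, take $r$ and $d$ to be the largest powers of two not exceeding $cL$ and $1+cL/\log\Lambda$, respectively.

*Step 1: parameter values and resonances.* Put $\beta:=2^{k+1}$ and $\eta:=\Lambda^{-10}$. A *label* is an array $b=(b_{i\nu})$ of zeros and ones, with $1\le i\le\log_2r$ and $0\le\nu\le p$, such that $b_{i\nu}=0$ whenever $\nu\ge1$ and $i>\log_2d$. There are $rd^p$ labels. Set

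$$
\omega(b):=\sum_i\beta^{-i}\sum_{\nu=0}^p2^\nu b_{i\nu}\in[0,1/2),\qquad y_\nu(b):=\eta\sum_i\beta^{-2i}b_{i\nu}\quad(1\le\nu\le p).
$$

Suppose that two labels first differ in row $i$. Then $|\omega(b)-\omega(b')|\ge\beta^{-i}/2$ and $\|y(b)-y(b')\|\le2\eta\beta^{-2i}$. Hence, for $b\ne b'$,

$$
|\omega(b)-\omega(b')|\ge K^{-C},\qquad\|y(b)-y(b')\|^{1/2}\le3\Lambda^{-5}|\omega(b)-\omega(b')|. \tag{19}
$$

The points $y(b)$ form a grid $Y^p$ with $|Y|=d$, and each grid point carries $r$ labels.

For a given point of $Y$, exactly $d2^{-i}$ others first differ from it in digit $i$. The same count, with $r$ in place of $d$, applies to the labels over one grid point. Since $\sum_i i2^{-i}\le2$, we obtain

$$
\prod_{\xi'\in Y\setminus\{\xi\}}|\xi-\xi'|\ge K^{-C}\quad(\xi\in Y),\qquad\prod_{b'\ne b,\ y(b')=y(b)}|\omega(b)-\omega(b')|\ge K^{-C}. \tag{20}
$$

*Step 2: a circuit that distinguishes the grid points.* Form the tree whose nodes are the strings $(\xi_1,\dots,\xi_\nu)\in Y^\nu$ for $0\le\nu\le p$. Define $P'(y)$ to have diagonal entry $1$ at the root and $1+\xi_\nu y_\nu$ at the node $(\xi_1,\dots,\xi_\nu)$. Put $-\delta_1$ on the edges, where $\delta_1(d+1)\le1/4$. Let $x'(y):=P'(y)^{-1}e_1$, where $e_1$ corresponds to the root.

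By the Neumann series, the component of $x'(y)$ at a leaf is

$$
\delta_1^p\Bigl(\prod_{\nu=1}^p\frac1{1+\xi_\nu y_\nu}+\mathcal O(K^C\delta_1)\Bigr).
$$

As $y$ runs through $Y^p$, the products form the $p$-th Kronecker power of the Cauchy matrix $[(1+\xi\xi')^{-1}]_{\xi,\xi'\in Y}$. By Cauchy's determinant formula, each entry of the inverse of that matrix is bounded by $4^d$ divided by two products of the first kind in (20).

We may therefore fix $\delta_1=K^{-C}$ so that the matrix of leaf components has an inverse of norm at most $K^C$. This gives real vectors $u_y$ with

$$
u_y^Tx'(y')=\begin{cases}1,&y'=y,\\0,&y'\ne y,\end{cases}\qquad\|u_y\|\le K^C\qquad(y,y'\in Y^p).
$$

Now attach one state for each label, as in (9), with $\lambda_b:=(1-\omega(b))/2$ and coupling column $\delta u_{y(b)}$. Here $\delta=K^{-C_*}$, where $C_*$ will be chosen last. The other constants do not depend on it. For large $C_*$, this is a one-port circuit system.

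Take $m$ uncoupled copies of the associated LC system. By (13), $|1+\lambda_bt|^{-1}\le4$ on $\mathbb D$. Eliminating the attached states and expanding in $\delta^2$ therefore gives, for $y\in Y^p$ and $s\in\mathbb D$,

$$
H(\mathbf 1+y,s)=\Bigl(s\,e_1^Tx'(y)+\delta^2\sum_{b:\,y(b)=y}\frac s{1+\lambda_bt}\Bigr)I_m+\mathcal O(K^C\delta^4). \tag{21}
$$

*Step 3: eigenvalues of a model.* Consider a $(\Lambda,1)$-regular passive model with error at most $\delta^4$. Then (21) also holds for $\tilde H$.

Fix a label $b$, and let $\mu=\mathbf 1+y(b)$. By (13), the main term of (21) has $2r+1$ poles on the circle $|z|=1$. Let $\zeta$ be one with $\operatorname{Re}\zeta=\omega(b)$. Let $\ell$ be its Lagrange polynomial on these poles, and put $\pi:=(w-\zeta)\ell$.

The distance from $\zeta$ to $1$ and to the poles in the opposite half-plane is at least $1$. Together with (20), this bounds the coefficients of $\ell$ by $K^C$. Cauchy's estimates on $|z|=1/3$ now give, for the model,

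$$
\mathcal L(|\ell|^2)=\delta^2I+\mathcal O(K^C\delta^4),\qquad\mathcal L(|\pi|^2)=\mathcal O(K^C\delta^4).
$$

For large $C_*$, Lemma 7 applies with $\sigma=2\delta^2/3$. It yields an $m$-dimensional subspace on which $\|(U-\zeta I)\xi\|\le K^C\delta\|\xi\|$.

Since $U$ is a contraction, every unit vector $\xi$ satisfies

$$
\|(U^H-\bar\zeta I)\xi\|^2\le2-2\operatorname{Re}(\bar\zeta\,\xi^HU\xi)\le2\|(U-\zeta I)\xi\|.
$$

Hence the Hermitian matrix $\operatorname{Re}U(\mu)$ has at least $m$ eigenvalues within $K^C\sqrt\delta$ of $\omega(b)$. By (19), we can choose $C_*$ so that this distance is less than a quarter of every gap $|\omega(b)-\omega(b')|$.

*Step 4: counting.* Number the eigenvalues of $\operatorname{Re}U(\mu)$ in increasing order. Step 3 assigns $m$ positions in this list to each label.

The inequality $\|E^{1/2}-\hat E^{1/2}\|\le\|E-\hat E\|^{1/2}$ for semidefinite matrices [2, Chapter X], together with regularity, gives

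$$
\|U(\mu)-U(\mu')\|\le8\Lambda^4\|\mu-\mu'\|^{1/2}\quad\text{for }\|\mu-\mu'\|\le1.
$$

By Weyl's inequality and (19), the eigenvalue in a given position therefore changes by at most $\frac12|\omega(b)-\omega(b')|$ between the parameter values of two labels $b$ and $b'$. So no position is assigned to two labels, and the order is at least $mrd^p$. ∎

## 8 Concluding remarks

We have determined exactly how many states a model with semidefinite coefficients needs, in the worst case, to match $2j$ moments of a parameterized higher-order system. The answer is the dimension delivered by projection, although for $k\ge2$ indefinite Hermitian models can be far smaller. For RCL systems, giving up symmetry and the form of the parameter dependence brings no asymptotic gain, as long as the model has the passive form (11) and is uniformly regular.

These are worst-case results, and particular systems can of course have much smaller passive models. The open sets in Theorems 1 and 2 may be very small, and the examples in Sections 6 and 7 are lossless or nearly so.

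Three questions remain open. First, we do not know how (16) changes when the original system has a prescribed amount of damping. Second, for $2j+1$ moments, our results only place the worst-case dimension between $n_j+1$ and $n_{j+1}$. Third, it would be useful to know whether projection is also optimal for interpolation at scattered parameter values, where no two points share a frequency line.
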